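# Gradient Tracking with Local SGD on Tame Nonsmooth Losses: Limiting Stationarity under Full-Support Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gradient tracking (GT) with local SGD is analyzed for smooth losses but is used to train ReLU networks. Because the agents evaluate gradients at different points, the nonsmooth theory of GT permits spurious limits, at which the global objective has a nonzero gradient. We show that such limits can occur under bounded noise and that noise of full support removes them. Suppose that the datasets are finite, the losses are locally Lipschitz and definable, the mixing matrix is doubly stochastic and contractive, and the stepsizes decay at a standard rate. Add centered Gaussian noise of any positive variance to the gradients. Then, for any number of local steps, almost every bounded run reaches consensus, and each of its accumulation points is stationary in the limiting (Mordukhovich) sense. This is stronger than Clarke stationarity and needs no regularity, genericity or heterogeneity condition. To our knowledge it is new even for centralized SGD. Conversely, with two or more agents, unless the method reduces to centralized SGD, there is a one-neuron problem on which it converges under bounded noise to a point that is not even Clarke stationary. This happens for slowly varying, vanishing stepsizes and an open set of initial points. Both results also hold for decentralized SGD and local SGD.**

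## I. INTRODUCTION

In decentralized learning, $N$ agents cooperate over a network to solve

$$\min_{y\in\mathbb R^p}F(y)\triangleq\frac1N\sum_{n=1}^N f_n(y),\qquad f_n(y)=\frac1{|\mathcal D_n|}\sum_{\xi\in\mathcal D_n}\ell_n(y,\xi),\tag{1}$$

where only agent $n$ has access to the dataset $\mathcal D_n$. Gradient tracking [2]–[4] compensates for differences between the datasets, and local steps [5] save communication. The local stochastic GT (LSGT) algorithm of Ge and Chang [1] combines the two; see also [6], [7]. For smooth losses, [1] proves that LSGT approaches stationarity however heterogeneous the data are.

The experiments in [1], however, train a ReLU network, whose loss is not smooth. The theorem in [1] also bounds $\frac1N\sum_n\nabla f_n(y_n)$, an average of gradients taken at $N$ different points. Without smoothness, this average can be far from every gradient of $F$, however close the points are. We therefore ask whether LSGT still finds stationary points of $F$.

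The answer depends on the subdifferential. For locally Lipschitz functions, the regular, limiting and Clarke subdifferentials satisfy

$$\hat\partial F(y)\subseteq\partial F(y)\subseteq\partial_CF(y)\subseteq\frac1N\sum_{n=1}^N\partial_Cf_n(y).\tag{2}$$

The two largest sets admit spurious critical points. If $f_1(y)=y+2|y|$ and $f_2(y)=y-2|y|$, the last set contains $0$ at the origin, although $F(y)=y$. The origin is Clarke critical for $-|y|$ and for $|y_1|-|y_2|$. In none of these examples is $0\in\partial F(0)$.

For centralized SGD on definable ("tame") functions, Davis, Drusvyatskiy, Kakade and Lee [8] proved that bounded runs accumulate at Clarke critical points. Backpropagation can create artificial critical points [9], but generically they are avoided [10], [11]. That argument relies on all sample gradients being evaluated at one point.

For decentralized methods, the closest work is that of Zhang, Xiao and Liu [12], [13]. They prove convergence of decentralized SGD and GT to the critical set of a conservative field, such as the last set in (2); see also [14]. Finite-time guarantees are known for different algorithms [15], [16]. They concern Goldstein stationarity, which is a relaxation of Clarke stationarity.

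Noise is known to repel SGD from smooth strict saddles [17] and, under regularity conditions, from active strict saddles [18], [19]. The preprint [20] addresses "sharply repulsive" Clarke critical points of generic definable functions. These arguments use a specific geometry near the critical point, which a given network loss need not have.

This paper makes two contributions, summarized in Table I.

- For locally Lipschitz definable losses, full-support noise and standard decaying stepsizes, bounded runs of LSGT almost surely accumulate only at points with $0\in\partial F$ (Theorem 1). The smaller set $\hat\partial F$ cannot be used in general (Remark 3), so this is the best possible conclusion in the chain (2).
- With bounded noise and slowly varying stepsizes, even Clarke stationarity can fail. It does so for every admissible network of at least two agents and every number of local steps, except in the case that is centralized SGD (Theorem 3).

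The positive results are asymptotic, and we obtain no explicit rate.

**TABLE I: Guarantees for accumulation points of bounded runs on tame nonsmooth losses**

| Work | Method | Randomness | Conclusion |
|---|---|---|---|
| [8] | centralized subgradient | martingale noise | $0\in\partial_CF$ |
| [10] | centralized backpropagation | mini-batches, generic start and stepsizes | $0\in\partial_CF$ |
| [12] | decentralized SGD, GT | sampling noise | critical for a conservative field |
| Theorem 1 | LSGT, decentralized, local and centralized SGD | mini-batches and full-support noise | $0\in\partial F$ |
| Theorem 3 | LSGT, decentralized and local SGD | bounded noise | $0\in\partial_CF$ can fail |

**Notation:** $\mathbf 1$ is the all-one vector and $J=\mathbf 1\mathbf 1^\top/N$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We write $x_+=\max\{x,0\}$. A bar denotes an average over agents.

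## II. PROBLEM SETTING

We use the standard definitions [21]. A vector $v$ belongs to $\hat\partial F(y)$ if $F(y+d)\ge F(y)+\langle v,d\rangle+o(\|d\|)$. For locally Lipschitz $F$, the graph of $\partial F$ is the closure of the graph of $\hat\partial F$, and $\partial_CF(y)$ is the convex hull of $\partial F(y)$. We call $y$ *limiting stationary* if $0\in\partial F(y)$.

**Assumption 1** *The mixing matrix satisfies $W\mathbf 1=\mathbf 1$, $\mathbf 1^\top W=\mathbf 1^\top$ and $\lambda\triangleq\|W-J\|<1$.*

As in [1], $W$ need not be symmetric.

**Assumption 2** *The datasets are finite. The functions $\ell_n(\cdot,\xi)$ are locally Lipschitz and definable in a common o-minimal expansion of the real field.*

This covers locally Lipschitz semialgebraic losses. By [23], it also covers networks of any depth built from ReLU, max-pooling, sigmoid and softmax layers with squared or cross-entropy loss, including the network in [1].

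We write $\nabla\ell_n(\cdot,\xi)$ for any locally bounded Borel map that equals the gradient almost everywhere. Backpropagation is such a map [9]. At iteration $t$, agent $n$ computes

$$g_n^t=h_n^t+w_n^t,\qquad h_n^t=\frac1{|\mathcal I_n^t|}\sum_{\xi\in\mathcal I_n^t}\nabla\ell_n(y_n^t,\xi).\tag{3}$$

**Assumption 3** *The mini-batches $\mathcal I_n^t$ are uniformly random subsets of $\mathcal D_n$ of fixed size. The vectors $w_n^t$ have a common law with mean zero, finite variance, a density, and support $\mathbb R^p$. All mini-batches and noise vectors are independent.*

An example is $w_n^t\sim\mathcal N(0,\sigma^2I)$ with any $\sigma>0$. Mini-batch noise on a finite dataset is locally bounded, so in practice $w_n^t$ has to be injected.

**Assumption 4** *The stepsizes $\gamma_r>0$ are nonincreasing, with $\gamma_{r+1}/\gamma_r\to1$, $\sum_r\gamma_r=\infty$ and $\sum_r\gamma_r^2<\infty$.*

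We use three published facts about definable maps.

- **(F1)** [22] For a definable family of functions of one variable, there is a bound $M$ such that each member is $C^1$, with monotone derivative, on each of at most $M$ intervals that cover all but finitely many points of its domain. A bounded definable function on a half-line has a limit at infinity. A definable family of nonempty sets has a definable selection.
- **(F2)** [24], [25] A pointwise limit of a sequence taken from one definable family of maps is definable.
- **(F3)** [26] A definable locally Lipschitz function has finitely many Clarke critical values.

## III. THE LSGT ALGORITHM

Each communication round consists of $E\ge1$ iterations. Let $W^t=W$ if $E$ divides $t$, and $W^t=I$ otherwise. The matrices $Y^t$ and $G^t$ have rows $y_n^t$ and $g_n^t$.

> **Algorithm 1** LSGT [1] ($\theta=1$) and its version without tracking ($\theta=0$)
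>
> **Initialize:** $y_1^0=\dots=y_N^0=y^0$ and $C^0=0$.
>
> **for** $t=0,1,\dots$, with $r=\lfloor t/E\rfloor$, compute $G^t$ by (3) and set
> $$Y^{t+1}=W^t\big(Y^t-\gamma_r(G^t+C^t)\big),\tag{4a}$$
> $$C^{t+1}=W^tC^t+\theta(W^t-I)G^t.\tag{4b}$$

Since $\mathbf 1^\top C^t=0$, the average model satisfies $\bar y^{t+1}=\bar y^t-\gamma_r\bar g^t$.

**Remark 1** *For $\theta=1$, the tracking variable $V^t=G^t+C^t$ satisfies $V^0=G^0$ and $V^{t+1}=W^tV^t+G^{t+1}-G^t$. Thus (4) is the algorithm of [1], with a stepsize that may depend on the round. For $\theta=0$ it is decentralized SGD with local steps, and it is local SGD if also $W=J$. It is centralized SGD if $N=1$, or if $E=1$ and $W=J$.*

**Remark 2** *(Comparison with smoothing) The noise moves a query point by order $\gamma_r$, which is also the order of the disagreement between agents. So it does not make $\bar g^t$ an approximately unbiased subgradient of $F$. Randomized smoothing, as in [15], does this by perturbing on a scale much larger than the disagreement.*

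## IV. CONVERGENCE ANALYSIS

**Theorem 1** *Suppose that Assumptions 1 to 4 hold, and let $N,E\ge1$ and $\theta\in\{0,1\}$. Almost surely on the event $\sup_{n,t}\|y_n^t\|<\infty$:*

*(a) $y_n^t-\bar y^t\to0$ for every $n$;*

*(b) $F(\bar y^t)$ converges;*

*(c) every accumulation point $y^*$ of $(\bar y^t)$ satisfies $0\in\partial F(y^*)$.*

*This event has probability one if the losses are globally Lipschitz, $F$ is coercive, and $\operatorname{dist}(0,\partial F(y))$ is bounded away from zero outside some ball.*

*Proof sketch:* The full proof is in Appendices A to C. The usual differential inclusion has the spurious points as equilibria, so it cannot exclude them. We instead magnify the problem by $1/\gamma_r$ around the current average. The magnified problems and their limits form a compact space, on which the algorithm runs with unit stepsize.

Each such problem is linear along some subspace, possibly $\{0\}$. By definability, far from that subspace it resembles problems that are linear along a strictly larger one. This permits an induction on dimension.

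Near a point that is not limiting stationary, every limit problem is unbounded below. If its objective has a nonzero slope along its subspace, the iterates descend along that slope. Otherwise the noise eventually sends them to a low point far from the subspace, where the induction hypothesis makes them keep descending. Compactness then yields a fixed number of rounds over which a Lyapunov function decreases by at least $\gamma_r$ in expectation. ■

The induction is modeled on Federer's dimension reduction [27] and on the face-by-face analysis of random walks in an orthant [28]. Drift conditions with a state-dependent horizon appear in [28], [29].

The same estimate applies to the constant stepsize used in [1].

**Theorem 2** *Suppose that Assumptions 1 to 3 hold, and let $K$ be a compact set containing no limiting stationary point. There are $\bar\gamma,c_K>0$ with the following property. For every constant stepsize $\gamma\le\bar\gamma$ and every $y^0\in K$, the first iteration at which $\bar y^t$ or some $y_n^t$ lies outside $K$ has expectation at most $c_K/\gamma$.*

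Theorem 1 has two consequences that do not follow from Clarke stationarity.

**Corollary 1** *Suppose that Assumptions 1 to 4 hold, the losses are piecewise affine with finitely many pieces, and $F$ is coercive. Then almost surely the iterates are bounded, and every accumulation point lies in the closure of the set of local minimizers of $F$.*

*Proof:* For every $y$, the increment $F(y+d)-F(y)$ agrees for small $d$ with one of finitely many positively homogeneous functions. Hence $\hat\partial F$ takes finitely many values, each a closed set, and $0\in\hat\partial F(y)$ exactly at local minimizers. So there is $c>0$ with $\operatorname{dist}(0,\partial F)\ge c$ outside the closure of the set of local minimizers. That closure is bounded, by (F3) and coercivity. Both parts of Theorem 1 apply. ■

For example, Nesterov's function $\frac14|y_1-1|+\sum_{i<p}\big|y_{i+1}-2|y_i|+1\big|$ has $2^{p-1}$ Clarke stationary points, but only its global minimizer is limiting stationary [30]. Under the assumptions of Corollary 1, Algorithm 1 converges to that minimizer almost surely, however the function is split among the agents.

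**Corollary 2** *Suppose that Assumptions 1 to 4 hold and the losses are semialgebraic. Subtract $\langle v,y\rangle$ from every loss, and let $F_v$ be the resulting objective. For Lebesgue-almost every $v$, almost every bounded run converges to a single point $y^*$ with $0\in\hat\partial F_v(y^*)$. In particular, $y^*$ has no first-order descent direction.*

*Proof:* We use the dimension count of [31], which shows that the graph of $\partial F$ is semialgebraic of dimension $p$. This graph is the closure of the graph of $\hat\partial F$, so their difference has dimension less than $p$ [22]. Hence, for almost every $v$, the set $\{y:v\in\partial F(y)\}$ is finite, and $v\in\hat\partial F(y)$ at each of its points. A bounded run has steps tending to zero, so its set of accumulation points is connected. By Theorem 1, it consists of one of these points. ■

**Remark 3** *(Sharpness) In Theorem 1, $\partial F$ cannot be replaced by $\hat\partial F$. Take $N=E=p=1$ and $\gamma_r=1/(4r+4)$. Let $F(y)=y$ for $y<0$ and $F(y)=y^2/2$ for $y\ge0$. As long as the iterates are positive,*

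$$y^r=P_r\Big(y^0-\sum_{j<r}\gamma_jw^j/P_{j+1}\Big),\qquad P_r=\prod_{j<r}(1-\gamma_j)\asymp r^{-1/4}.$$

*The sum is a martingale bounded in $L^2$. For large $y^0$, Kolmogorov's inequality shows that the iterates stay positive and tend to $0$ with probability at least $1/2$. Yet $\hat\partial F(0)=\emptyset$.*

**Remark 4** *(Impact of the network and the local steps) The conclusion of Theorem 1 is the same for all $W$ and $E$ and for all data distributions. The constants in Theorem 2 depend on these choices and on the noise law. They come from compactness, and we do not estimate them.*

## V. SPURIOUS LIMITS UNDER BOUNDED NOISE

The full-support condition cannot be dropped, even if one asks only for Clarke stationarity.

**Theorem 3** *Suppose that Assumption 1 holds, $N\ge2$ and $\theta\in\{0,1\}$, and that $E\ge2$ or $W\ne J$. For every $\sigma\ge0$ there are finite sums*

$$f_n(y)=\sum_ic_{n,i}\,\langle d_i,y\rangle_+,\qquad y\in\mathbb R^2,$$

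*whose average $F$ is a nonzero linear function, an open disc $\mathcal B$, and constants $\eta,c>0$ with the following property. Suppose that $y^0\in\gamma_0\mathcal B$, that $1\le\gamma_r/\gamma_{r+1}\le1+\eta$ for all $r$, and that every $g_n^t$ is within distance $\sigma$ of $\partial_Cf_n(y_n^t)$. Then the iterates (4) satisfy*

$$\|y_n^t\|\le c\,\gamma_{\lfloor t/E\rfloor}\quad\text{for all }n\text{ and }t.$$

The proof is in Appendix D. Each $f_n$ is a linear loss of one ReLU neuron, and the agents have the same inputs with different labels. The stepsizes $\gamma_r=1/(r+r_0)$ with $r_0\ge1/\eta$ are admissible and also satisfy Assumption 4. With them, all agents converge to the origin, although $F$ has no critical point at all.

This happens with exact gradients, and also with noise that is uniform on a ball. A random initial point with positive density falls into the trap with positive probability. The generic avoidance of artificial critical points by centralized SGD therefore does not survive one extra local step or inexact averaging.

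## VI. CONCLUSION

On tame nonsmooth losses, consensus and gradient tracking alone do not ensure that LSGT finds a stationary point of the global objective. With full-support noise of any positive variance and standard decaying stepsizes, bounded runs almost surely accumulate only at limiting stationary points. This holds for every number of local steps and for arbitrary data heterogeneity. Explicit escape times, and the avoidance of saddles that are limiting stationary, are left open.

## APPENDIX

### A. The rescaled process

In Appendices A and B we assume that Assumptions 1 to 3 hold and that the losses are globally $L$-Lipschitz, with $L\ge1$.

Every row of $W^t$ is nonzero, so every query point after time $0$ has a density conditionally on the preceding state. The values of a gradient map on a null set therefore matter only at time $0$. After enlarging $L$, we may assume that all gradient maps are bounded by $L$.

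**Rescaled problems.** Collect the losses into one vector-valued map $\ell=(\ell_n(\cdot,\xi))_{n,\xi}$, and put

$$\ell^{x,\gamma}(z)=\frac{\ell(x+\gamma z)-\ell(x)}{\gamma}.$$

Let $\mathcal P$ be the closure of $\{\ell^{x,\gamma}:x\in\mathbb R^p,\gamma>0\}$ under locally uniform convergence. By the Arzelà–Ascoli theorem, it is a compact metrizable space. By (F2), its elements are definable. For $\phi\in\mathcal P$, let $F_\phi$ be the average of its components with the weights in (1).

The shifts $\tau_z\phi=\phi(z+\cdot)-\phi(z)$ define a jointly continuous action of $\mathbb R^p$. They preserve $\mathcal P$, because $\tau_z\ell^{x,\gamma}=\ell^{x+\gamma z,\gamma}$. We call a subset of $\mathcal P$ *invariant* if all shifts preserve it.

**Internal states.** Let $\mathcal S$ be the set of triples $s=(D,C,H)$ of $N\times p$ matrices such that $\mathbf 1^\top D=\mathbf 1^\top C=0$ and the rows of $H$ have norm at most $L$. Put

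$$|s|=\|D\|_F+\kappa\|C\|_F,\qquad\kappa=\frac{2E}{1-\lambda},\qquad\mu=\frac{1+\lambda}2.$$

The sets $\{|s|\le A\}$ are compact.

Given $(\phi,s)$, run (4) on the losses $\phi$ with unit stepsize. Start from $Y^0=D$ and $C^0=C$, and use the rows of $H$ as the $h_n^0$. Let $z_r=\bar y^{rE}$. Let $s_r$ consist of $Y^{rE}-\mathbf 1z_r^\top$, $C^{rE}$ and the vectors $h_n^{rE}$.

Let $\mathcal F_r$ be generated by the mini-batches up to time $rE$ and the noise strictly before that time. Given $\mathcal F_r$, the process $(z_{r+j}-z_r,s_{r+j})_{j\ge0}$ has the law of the process started from $(\tau_{z_r}\phi,s_r)$.

**Basic bounds.** Put $\Gamma=\sum_{q<E}\|G^q\|_F$. For $1\le q\le E$, (4) gives

$$\|C^q\|_F\le\lambda\|C\|_F+2\Gamma,\qquad\|Y^q\|_F\le\lambda\|D\|_F+E\|C\|_F+2E\Gamma.$$

Since $E+\kappa\lambda=\kappa\mu$, it follows that

$$|s_{r+1}|\le\mu|s_r|+B_r,\qquad L\|z_{r+1}-z_r\|\le B_r,\qquad\|Y^{rE+q}-\mathbf 1z_r^\top\|_F\le|s_r|+B_r.\tag{5}$$

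Here $B_r=(L+2E+2\kappa)\sum_{q<E}\sum_n(L+\|w_n^{rE+q}\|)$. The $B_r$ are identically distributed, $B_r$ is independent of $\mathcal F_r$, and $b\triangleq(\mathbb EB_r^2)^{1/2}<\infty$.

Define

$$U_r=F_\phi(z_r)+|s_r|,\qquad\Delta_T(\phi,s)=\mathbb E[U_T-U_0].$$

We write $\Delta_T(\phi,s,\alpha)$ when the first $T$ rounds use stepsizes $\alpha\in[\frac12,1]^T$. The bounds (5) hold for all stepsizes at most $1$, so for $T\ge1$,

$$\Delta_T(\phi,s,\alpha)\le2bT-(1-\mu)|s|.\tag{6}$$

**Lemma 1** *For every $T$, the function $\Delta_T$ is continuous on $\mathcal P\times\mathcal S\times[\frac12,1]^T$.*

*Proof:* We first show that $\phi_k\to\phi$ in $\mathcal P$ implies $\nabla\phi_k\to\nabla\phi$ in $L^1_{\rm loc}$. Let $u$ be the restriction of a component of $\ell$ to an axis-parallel line. By (F1), the total variation of $u'$ is at most a constant $V$ that does not depend on the line. This bound is unchanged by rescaling. It survives locally uniform limits, because the mass of the distribution $u''$ is lower semicontinuous. So it holds throughout $\mathcal P$, and it gives

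$$\int_{\mathbb R}\Big|u'(x)-\frac{u(x+h)-u(x)}h\Big|\,dx\le Vh\qquad(h>0).$$

For fixed $h$, the difference quotients of $\phi_k$ converge locally uniformly. By Fubini's theorem, on a cube of side $R$ the $L^1$ distance between corresponding partial derivatives of $\phi_k$ and $\phi$ has upper limit at most $2VhR^{p-1}$. Let $h\to0$.

Now let $(\phi_k,s_k,\alpha_k)\to(\phi,s,\alpha)$, and use the same noise and mini-batches for all $k$. We show by induction on $t$ that $Y^t$, $C^t$ and the $h_n^t$ converge in probability. This holds at $t=0$. If it holds at time $t$, then $Y^{t+1}$ and $C^{t+1}$ converge by (4).

The new query point of agent $n$ has the form $A_k-\beta_k\omega$. Here $A_k\to A$ in probability, and the stepsizes satisfy $\beta_k\to\beta\ge\frac12$. The vector $\omega=\sum_mW^t_{n,m}w_m^t$ has a density and is independent of $A$ and the $A_k$.

Pass to a subsequence along which $A_k\to A$ almost surely, and condition on these vectors. Affine changes of variable act continuously on $L^1_{\rm loc}$, so $\nabla\phi_k(A_k-\beta_k\,\cdot)\to\nabla\phi(A-\beta\,\cdot)$ in $L^1_{\rm loc}$. These maps therefore converge in probability under the law of $\omega$. Every subsequence has such a further subsequence, so $h_n^{t+1}$ converges in probability.

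Thus $U_T$ converges in probability, and (5) supplies an integrable dominating variable. ■

Define the long-run drift

$$\Lambda(\phi)=\sup_{s\in\mathcal S}\ \liminf_{T\to\infty}\frac{\Delta_T(\phi,s)}T.$$

**Lemma 2** *Let $\mathcal C\subseteq\mathcal P$ be compact and invariant, and suppose that $\Lambda<\beta$ on $\mathcal C$. For every sufficiently large $T$, there are an open set $\mathcal U\supseteq\mathcal C$ in $\mathcal P$ and $\eta\in(0,\frac12]$ such that*

$$\Delta_T(\phi,s,\alpha)\le\beta T-1\quad\text{for all }\phi\in\mathcal U,\ s\in\mathcal S,\ \alpha\in[1-\eta,1]^T.$$

*Proof:* The sets $O_j=\{(\phi,s):\Delta_j(\phi,s)<\beta j-1\}$, $j\ge1$, are open by Lemma 1, and they cover $\mathcal C\times\mathcal S$. By (6), $O_1$ contains all pairs with $|s|$ large. By compactness, finitely many sets $O_1,\dots,O_m$ cover $\mathcal C\times\mathcal S$.

Start from $\phi\in\mathcal C$ and any $s$. Put $r_0=0$ and

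$$r_{k+1}=r_k+\min\{j:(\tau_{z_{r_k}}\phi,s_{r_k})\in O_j\}.$$

By invariance, the increments are at most $m$. By the Markov property, $U_{r_k}-\beta r_k+k$ is a supermartingale.

For $T\ge m$, stop it at the first $k$ with $r_k>T-m$. This index satisfies $T/m-1\le k\le T$ and $r_k\le T$. By (6), each of the remaining rounds, at most $m$ in number, increases $U$ by at most $2b$ in expectation. Hence

$$\Delta_T(\phi,s)\le\beta T-T/m+1+(2b+|\beta|)m\le\beta T-2$$

for all large $T$, uniformly on $\mathcal C\times\mathcal S$.

Fix such a $T$. For large $|s|$, the claim follows from (6). For the remaining $s$, it follows from the uniform continuity of $\Delta_T$ on compact sets. ■

### B. Induction on the directions of linearity

For $\phi\in\mathcal P$, define the linear subspace

$$\mathcal L(\phi)=\{v:\tau_{hv}\phi=\phi\text{ for all }h\in\mathbb R\}.$$

For $v\in\mathcal L(\phi)$ we have $\phi(z+v)=\phi(z)+\phi(v)$. In particular, $\phi$ is linear on $\mathcal L(\phi)$. Let $a(\phi)\in\mathcal L(\phi)$ be the vector with $F_\phi(v)=\langle a(\phi),v\rangle$ on this subspace. Both $\mathcal L$ and $a$ are unchanged by shifts.

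Let $\Omega(\phi)$ be the set of limits of sequences $\tau_{z_k}\phi$ with $\operatorname{dist}(z_k,\mathcal L(\phi))\to\infty$. It is compact and invariant, and it is empty if $\mathcal L(\phi)=\mathbb R^p$.

**Lemma 3** *If $\psi\in\Omega(\phi)$, then $\mathcal L(\psi)\supsetneq\mathcal L(\phi)$ and $\|a(\psi)\|\ge\|a(\phi)\|$.*

*Proof:* For $v\in\mathcal L(\phi)$, the identities $\tau_v\tau_z\phi=\tau_z\phi$ and $(\tau_z\phi)(v)=\phi(v)$ pass to the limit. So $\mathcal L(\psi)\supseteq\mathcal L(\phi)$, and $a(\phi)$ is the orthogonal projection of $a(\psi)$ onto $\mathcal L(\phi)$.

For $R\ge1$, consider the set

$$\Big\{z\in\mathcal L(\phi)^\perp:\ \|z\|\ge R,\ \ \sup_{\|u\|\le R}\|(\tau_z\phi)(u)-\psi(u)\|\le1/R\Big\}.$$

These sets are nonempty. They form a definable family, because $\phi$ and $\psi$ are definable. By (F1), they have a definable selection $c(R)$.

The curve $c$ tends to infinity. By (F1), it is eventually $C^1$ with nonzero derivative, and its unit tangent converges to a unit vector $v\in\mathcal L(\phi)^\perp$. Reparametrize it by arc length $x$. As $x\to\infty$, we have $\tau_{c(x)}\phi\to\psi$, and $c(x+h)-c(x)\to hv$ for every $h$. By joint continuity,

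$$\psi=\lim_{x\to\infty}\tau_{c(x+h)-c(x)}\,\tau_{c(x)}\phi=\tau_{hv}\psi.$$

Thus $v\in\mathcal L(\psi)\setminus\mathcal L(\phi)$. ■

**Lemma 4** *Let $(X_k)$ be an adapted real process with $X_0$ deterministic and $\sup_k\mathbb E(X_{k+1}-X_k)^2<\infty$. Suppose that its conditional mean increment is at most $d\ge0$ whenever $X_k>A$. Then $\mathbb E(X_k)_+\le dk+O(\sqrt k)$.*

*Proof:* We may assume that $A\ge(X_0)_+$. Let $(M_k)$, with $M_0=0$, be the martingale part of $(X_k)$. Considering the last index $j\le k$ with $X_j\le A$ gives

$$(X_k)_+\le A+\max_{i<k}|X_{i+1}-X_i|+dk+2\max_{i\le k}|M_i|.$$

The first maximum has second moment $O(k)$. So does the second, by Doob's inequality. ■

**Proposition 1** *(i) Every $\phi\in\mathcal P$ satisfies $\Lambda(\phi)\le-E\|a(\phi)\|^2$.*

*(ii) Let $\mathcal K\subseteq\mathcal P$ be compact and invariant, and suppose that $\inf F_\phi=-\infty$ for every $\phi\in\mathcal K$. Then $\Lambda<0$ on $\mathcal K$.*

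*Proof:* We prove each part by induction on the codimension of $\mathcal L=\mathcal L(\phi)$. By Lemma 3, the induction hypothesis applies on $\Omega(\phi)$. In codimension zero this set is empty, so no separate base case is needed. Write $a=a(\phi)$.

Both parts use the following observation. Suppose that $\Lambda<\beta$ on $\Omega(\phi)$, and take $T$ and $\mathcal U$ from Lemma 2. By compactness of $\mathcal P$, we have $\tau_z\phi\in\mathcal U$ whenever $z$ is far enough from $\mathcal L$. Together with (6), this gives $R>0$ such that

$$\Delta_T(\tau_z\phi,s)\le\beta T-1\quad\text{unless }\operatorname{dist}(z,\mathcal L)\le R\text{ and }|s|\le R.\tag{7}$$

We call the exceptional pairs $(z,s)$ *central*.

*(i)* Each component $\phi_{n,\xi}$ satisfies $\langle\nabla\phi_{n,\xi},a\rangle=\phi_{n,\xi}(a)$ wherever it is differentiable. Hence $\mathbb E\langle a,\bar g^t\rangle=F_\phi(a)=\|a\|^2$ for $t\ge1$. At $t=0$ this expectation has absolute value at most $L^2$. So, for every shift of $\phi$, every initial state and every $r$,

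$$\big|\,\mathbb E\langle a,z_r\rangle+rE\|a\|^2\,\big|\le2L^2.\tag{8}$$

Fix $\varepsilon>0$. The induction hypothesis and Lemma 3 give $\Lambda\le-E\|a\|^2$ on $\Omega(\phi)$. Apply (7) with $\beta=-E\|a\|^2+\varepsilon$ and $T\ge2L^2/\varepsilon$, and put

$$X_k=U_{kT}-\langle a,z_{kT}\rangle.$$

By (7) and (8), the conditional mean increment of $X_k$ is at most $2\varepsilon T$ at noncentral pairs. At central pairs $X_k\le(L+1)R$, because $|F_\phi(z)-\langle a,z\rangle|\le L\operatorname{dist}(z,\mathcal L)$. By (5), the increments have bounded second moments.

Lemma 4 and (8) now give

$$\Delta_{kT}(\phi,s)\le kT\big(2\varepsilon-E\|a\|^2\big)+O(\sqrt k).$$

Since $s$ and $\varepsilon$ were arbitrary, (i) follows.

*(ii)* If $a\ne0$, apply (i). Suppose that $a=0$, so that $F_\phi$ is invariant under translations along $\mathcal L$. Since $\Omega(\phi)\subseteq\mathcal K$, the induction hypothesis gives (7) with $\beta=0$. Put $X_k=U_{kT}$. At central pairs, $-LR\le X_k\le(L+1)R$. Lemma 4 gives $\mathbb E(X_k)_+=O(\sqrt k)$.

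We claim that, from every central pair, $X_{k+1}\le-LR-1$ with probability at least some fixed $p_0>0$. For $u\in\mathbb R^p$, consider the following event for the next $T$ rounds: all noise vectors have norm less than $1$, except those of the last iteration, which lie within distance $1$ of $-u$. By Assumption 3, its probability is positive and does not depend on the state.

Adding $-u$ to every agent's last noise vector translates all models by $u$ and leaves $D$ and $C$ unchanged. By (5), on this event

$$\|z_{(k+1)T}-z_{kT}-u\|\le A,\qquad|s_{(k+1)T}|\le A,$$

where $A$ depends neither on $u$ nor on the central pair. Therefore $X_{k+1}\le F_\phi(u)+L(R+A)+A$. Since $F_\phi$ is unbounded below, a suitable $u$ proves the claim.

Put $\varepsilon=p_0/(2bT+1)$ and

$$\chi(x)=\varepsilon x+\min\{x+LR,0\}.$$

This function is concave, and its slope is at least $\varepsilon$. At noncentral pairs, Jensen's inequality and (7) show that $\chi(X_k)$ decreases by at least $\varepsilon$ in conditional mean. At central pairs, (6) and the claim bound its conditional mean increment by $2bT\varepsilon-p_0=-\varepsilon$.

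Hence $\mathbb E\chi(X_k)\le\chi(X_0)-\varepsilon k$. Since $(1+\varepsilon)x\le\chi(x)+x_+$, we obtain

$$(1+\varepsilon)\,\mathbb EX_k\le-\varepsilon k+O(\sqrt k).$$

The constants $\varepsilon$ and $T$ do not depend on $s$, so $\Lambda(\phi)\le-\varepsilon/((1+\varepsilon)T)<0$. ■

### C. Proofs of Theorems 1 and 2

**Step 1: Localization.** Compose the losses with the projection onto a large ball, and keep the gradient maps unchanged inside the ball. The new losses are definable, bounded and globally Lipschitz. With the same randomness, the old and new runs agree as long as all models stay inside the ball. Taking a countable family of balls, we may therefore assume that the losses are globally Lipschitz.

For the original iterates, define

$$x_r=\bar y^{rE},\qquad e_r=\|Y^{rE}-\mathbf 1x_r^\top\|_F+\kappa\gamma_r\|C^{rE}\|_F,\qquad\Phi_r=F(x_r)+e_r.$$

**Step 2: Drift.** Let $K$ be a closed set such that $\operatorname{dist}(0,\partial F)\ge c$ on its $\rho$-neighborhood, for some $c,\rho>0$. Every compact set without limiting stationary points has this property, because $\partial F$ has a closed graph. We show that there are $T$, $\bar\gamma>0$ and $\eta>0$ such that, for nonincreasing stepsizes,

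$$\mathbb E[\Phi_{r+T}-\Phi_r\mid\mathcal F_r]\le-\gamma_r\quad\text{if }x_r\in K,\ \gamma_r\le\bar\gamma,\ \gamma_{r+T}\ge(1-\eta)\gamma_r.\tag{9}$$

Let $\mathcal K$ be the set of limits of $\ell^{x,\gamma}$ along sequences with $\gamma\to0$ and $\operatorname{dist}(x,K)\to0$. It is compact and invariant.

Take $x$ within $\rho/2$ of $K$, and $0<h<\rho/2$. Minimize $F(y)+\frac c{4h}\|y-x\|^2$ over $\|y-x\|\le h$. An interior minimizer would give a regular subgradient of $F$ of norm at most $c/2$, which is impossible. So a minimizer $y$ lies on the boundary, and $F(y)\le F(x)-ch/4$. Taking $h=\gamma R$ and passing to the limit gives

$$\min_{\|z\|\le R}F_\phi(z)\le-cR/4\qquad(\phi\in\mathcal K,\ R>0).$$

By Proposition 1(ii), Lemma 2 applies to $\mathcal K$ with $\beta=0$. It gives $T$, $\mathcal U$ and $\eta$. By compactness, there is $\bar\gamma>0$ such that $\ell^{x,\gamma}\in\mathcal U$ for all $x\in K$ and $\gamma\le\bar\gamma$.

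Given $\mathcal F_r$, the matrices $(Y^t-\mathbf 1x_r^\top)/\gamma_r$, $t\ge rE$, follow the rescaled process with $\phi=\ell^{x_r,\gamma_r}$ and stepsizes $\alpha_j=\gamma_{r+j}/\gamma_r$. Since $\gamma_{r+T}\le\gamma_r$, we have $\Phi_{r+T}-\Phi_r\le\gamma_r(U_T-U_0)$. This proves (9).

**Step 3: Proof of Theorem 2.** Localize to a ball containing $K$ in its interior, so that $F$ is bounded. Let $\nu$ be the first $k$ with $x_{kT}\notin K$. Since $e_0=0$ and $e_r\ge0$, (9) and optional stopping give $\gamma\,\mathbb E\nu\le\sup F-\inf F$. The exit time in the theorem is the same for the old and new runs, and it is at most $ET\nu$. ■

**Step 4: A pathwise inequality.** Now let Assumption 4 hold. By (5),

$$e_{r+1}\le\mu e_r+\gamma_rB_r,\qquad L\|x_{r+1}-x_r\|\le\gamma_rB_r.$$

Young's convolution inequality gives $\sum_r\mathbb Ee_r^2<\infty$. So $e_r\to0$ and $\gamma_rB_r\to0$ almost surely. By the last bound in (5), all models in round $r$ are within $o(1)$ of $x_r$. This proves (a), and it remains to study $(x_r)$.

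Fix $K$ as in Step 2, with its $T$. The increments of $(\Phi_{kT})_k$ have summable second moments, so its martingale part converges almost surely. By (9), almost surely,

$$F(x_{k'T})-F(x_{kT})\le-\sum_{j=k}^{k'-1}\gamma_{jT}+o(1)\quad\text{if }x_{jT}\in K\text{ for }k\le j<k'.\tag{10}$$

Here $o(1)$ tends to zero as $k\to\infty$, uniformly in $k'$. The series $\sum_t\gamma_{\lfloor t/E\rfloor}\bar w^t$ also converges almost surely, so, uniformly in $r'\ge r$,

$$\|x_{r'}-x_r\|\le LE\sum_{j=r}^{r'-1}\gamma_j+o(1).\tag{11}$$

We use only countably many sets $K$ below, so (10) holds for all of them on one event of probability one.

**Step 5: Proof of (b).** Suppose that $\|x_r\|\le R$ for an integer $R$ and that $F(x_r)$ does not converge. By (F3), there is an interval $[u,u']$ with rational endpoints, strictly between its lower and upper limits, that contains no critical value. Take

$$K=\{y:\|y\|\le R,\ u\le F(y)\le u'\}.$$

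The sequence $F(x_{kT})$ has increments tending to zero, and it crosses $[u,u']$ upward infinitely often. On these crossings the left side of (10) is at least $u'-u-o(1)$, a contradiction.

**Step 6: Proof of (c).** Suppose that an accumulation point $y^*$ is not limiting stationary. Choose a closed ball $K$, with rational center and radius, that contains no limiting stationary point and contains a ball of radius $3\delta>0$ around $y^*$.

There are infinitely many $k$ with $\|x_{kT}-y^*\|<\delta$. For each of them, let $k'$ be the first index with

$$\sum_{j=k}^{k'-1}\gamma_{jT}\ge\frac{\delta}{LET}.$$

It exists by Assumption 4. For large $k$, (11) and the monotonicity of the stepsizes give $x_{jT}\in K$ for $k\le j<k'$. By (10), $F$ drops by at least $\delta/(LET)-o(1)$ infinitely often. This contradicts (b).

**Step 7: Boundedness.** Under the additional hypotheses of Theorem 1, no localization is needed, and Step 2 applies to $K=\{F\ge u\}$ for large $u$. Every sufficiently late entry of $(x_{kT})$ into $K$ occurs at a value at most $u+1$. By (10), the value increases by at most $1$ during any stay in $K$ after a sufficiently late time. So $F(x_{kT})$ is bounded above. Coercivity and Step 4 show that all iterates are bounded. ■

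### D. Proof of Theorem 3

Multiplying all $f_n$ by a positive constant rescales the trajectories and the tolerated error. It therefore suffices to treat one small $\sigma>0$, and we take $\sigma=\eta$.

We work with $Z^t=Y^t/\gamma_{\lfloor t/E\rfloor}$. The $f_n$ will be positively homogeneous, so their subgradients at $z_n^t$ and $y_n^t$ agree, and

$$Z^{t+1}=\varrho_tW^t(Z^t-G^t-C^t),\qquad1\le\varrho_t\le1+\eta.$$

We construct a stable cycle for this recursion. Twice per cycle the agents separate and are corrected, and at the second correction they are also sent back uphill. Write $z=(z_{(1)},z_{(2)})$ and $\mathrm e=(1,0)$.

**Constants.** By the computation behind (5), the pair $(D^t,C^t)$ with $D^t=(I-J)Z^t$ follows an exponentially stable linear system when $\varrho_t=1$. Its input is $(I-J)G^t$. So there are $K_0$ and $\mu_0<1$ such that an input or additive perturbation $X$ at time $t$ changes $D^{t'}$ by at most $K_0\mu_0^{t'-t}\|X\|_F$.

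The matrix used at iteration $1$ is $I$ if $E\ge2$, and it is $W\ne J$ otherwise. Hence it maps some $\pi\perp\mathbf 1$ to a vector $u\ne0$. Since $u\perp\mathbf 1$, its entries are not all equal. Scale $\pi$ so that distinct entries of $u$ differ by at least $1$. Put

$$A=\frac{K_0\|\pi\|}{1-\mu_0}+\|u\|+1,\qquad M=20A,\qquad\varepsilon=\frac1{200}.$$

Choose a multiple $Q\ge4$ of $E$ and $\delta\in(0,\varepsilon]$ such that

$$\frac{K_0\big(\|\pi\|\mu_0^Q+N\delta\big)}{1-\mu_0}\le\frac\varepsilon2.\tag{12}$$

Let $R=MQ/2$. Define the reference path

$$\hat z^t=\big(M(t-2)-R-u_1,\ R\big),\qquad3-Q\le t\le Q+2,$$

and extend it with period $2Q$. The points $\hat z^2+u_1\mathrm e=(-R,R)$ and $\hat z^{Q+2}+u_1\mathrm e=(R,R)$ are orthogonal to $\nu_1=(1,1)/\sqrt2$ and $\nu_2=(1,-1)/\sqrt2$, respectively.

**The losses.** Set $F(z)=-Mz_{(1)}$ and $f_n=F+\psi_n$. For a point $P$ on the line $z_{(2)}=R$, define its cone by

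$$z_{(2)}>0,\qquad\big|Rz_{(1)}/z_{(2)}-P_{(1)}\big|\le\tfrac13.$$

Prescribe $\psi_n$ on the cones of the following *special points*.

| Special point | $\psi_n(z)$ on its cone |
|---|---|
| $\hat z^1$ and $\hat z^{Q+1}$ | $-\pi_nz_{(1)}$ |
| $\hat z^2+u_n\mathrm e$ | $\mathbb 1_{\{n=1\}}N\delta\,\lvert\langle\nu_1,z\rangle\rvert$ |
| $\hat z^{Q+2}+u_n\mathrm e$ | $2QMz_{(1)}+\mathbb 1_{\{n=1\}}N\delta\,\lvert\langle\nu_2,z\rangle\rvert$ |

Distinct special points are at least $1$ apart, so their cones are disjoint. In the first row the prescriptions sum to zero. On each cone of the other two rows, some agent has no prescription, because $u$ is not constant. Give one such agent the negative of the sum of the prescriptions, and give any others zero.

On the line $z_{(2)}=R$, set $\psi_n=0$ at distance at least $\frac12$ from all special points, and interpolate linearly on the remaining intervals. Each resulting function is compactly supported and has the form $\sum_ic_{n,i}(z_{(1)}-b_i)_+$, with common breakpoints $b_i$ and $\sum_nc_{n,i}=0$. Define

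$$\psi_n(z)=\sum_ic_{n,i}\big(z_{(1)}-b_iz_{(2)}/R\big)_+.$$

By homogeneity, this agrees with the prescriptions on the cones, and $\sum_n\psi_n=0$. Since $x=x_+-(-x)_+$, each $f_n$ has the form stated in the theorem.

**The invariant.** Call $t$ a *pulse time* if $t\equiv1\pmod Q$, and a *correction time* if $t\equiv2\pmod Q$. Let $\mathcal B$ be the open disc of radius $\varepsilon$ around $\hat z^0$. We show by induction that $z_n^t$ lies

- within $\frac1{20}$ of $\hat z^t$ at pulse times;
- within $\frac1{20}$ of $\hat z^t+u_n\mathrm e$ at correction times;
- within $A$ of $\hat z^t$ at all other times.

Each of these centers $P$ has $|P_{(1)}|\le3R$. Hence $\|z-P\|\le h\le R/5$ implies $|Rz_{(1)}/z_{(2)}-P_{(1)}|\le5h$. In the first two cases, the agent is therefore in the interior of its prescribed cone. In the third case $\psi_n$ vanishes near $z_n^t$, because every special point is at least $19A$ from $\hat z^t$.

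The invariant holds at $t=0$. Suppose that it holds before time $t$. The iterates so far are then bounded by a constant that does not depend on $\eta$. So the factors $\varrho$ and the gradient errors act as perturbations of total size at most $K_1\eta$ per step, where $K_1$ does not depend on $\eta\le1$. Choose $\eta$ so that

$$\frac{K_0K_1\eta}{1-\mu_0}\le\frac\varepsilon2,\qquad2QK_1\eta\le\delta.\tag{13}$$

*Disagreement.* Gradient terms common to all agents do not affect $D$. The remaining inputs are the pulses $-\pi\mathrm e^\top$, agent 1's terms of size at most $N\delta$, and the perturbations. A pulse contributes exactly $u\mathrm e^\top$ to $D$ at the next iteration. By (12) and (13):

- $\|D^t\|_F\le\varepsilon$ at pulse times;
- $\|D^t-u\mathrm e^\top\|_F\le\varepsilon$ at correction times;
- $\|D^t\|_F\le A-1+\varepsilon$ at all times.

*Average.* The gradient of $F$ moves the average by $M\mathrm e$ per step. The term $2QMz_{(1)}$ moves it back by $2QM\mathrm e$ once per period, and the pulses do not move it. These motions reproduce the reference path.

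Consider the deviations $\zeta_i=\langle\nu_i,\bar z-\hat z\rangle$ for $i=1,2$. By (13), the perturbations change each of them by at most $\delta$ per period. Once per period, agent 1's term changes $\zeta_i$ by $-\delta\varsigma$ with $|\varsigma|\le1$. This leaves the other deviation unchanged, because $\nu_1\perp\nu_2$.

At that time $|\langle\nu_i,z_1\rangle-\zeta_i|\le\varepsilon$, by the disagreement bound. So $\varsigma=\operatorname{sign}\zeta_i$ whenever $|\zeta_i|>\varepsilon$. A correction therefore maps $|\zeta_i|\le\varepsilon+2\delta$ into $|\zeta_i|\le\varepsilon+\delta$. Since $|\zeta_i|<\varepsilon$ initially, we have $|\zeta_i|\le\varepsilon+2\delta\le3\varepsilon$ up to time $t$.

Thus $\|\bar z^t-\hat z^t\|\le5\varepsilon$. Since $6\varepsilon<\frac1{20}$, the invariant holds at time $t$. Hence $(Z^t)$ is bounded by a constant, which proves the theorem. ■

## REFERENCES

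[1] S. Ge and T.-H. Chang, "Gradient tracking with multiple local SGD for decentralized non-convex learning," in *Proc. IEEE Conf. Decision and Control*, 2023.

[2] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, 2016.

[3] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[4] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," *Math. Program.*, vol. 187, 2021.

[5] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[6] E. D. H. Nguyen, S. A. Alghunaim, K. Yuan, and C. A. Uribe, "On the performance of gradient tracking with local updates," arXiv:2210.04757, 2022.

[7] Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, "Decentralized gradient tracking with local steps," arXiv:2301.01313, 2023.

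[8] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

[9] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[10] J. Bolte and E. Pauwels, "A mathematical model for automatic differentiation in machine learning," in *Proc. NeurIPS*, 2020.

[11] P. Bianchi, W. Hachem, and S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," *Set-Valued Var. Anal.*, vol. 30, 2022.

[12] S. Zhang, N. Xiao, and X. Liu, "Convergence of decentralized stochastic subgradient-based methods for nonsmooth nonconvex functions," arXiv:2403.11565, 2024.

[13] S. Zhang, N. Xiao, and X. Liu, "Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization," arXiv:2607.01755, 2026.

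[14] B. Swenson, R. Murray, H. V. Poor, and S. Kar, "Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima," *J. Mach. Learn. Res.*, vol. 23, 2022.

[15] E. Sahinoglu and S. Shahrampour, "An online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization," in *Proc. ICML*, 2024.

[16] Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song, "Dimension-free decentralized nonsmooth nonconvex stochastic optimization," arXiv:2610.05789, 2026.

[17] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[18] P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," *Math. Oper. Res.*, vol. 49, 2024.

[19] D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832, 2021.

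[20] S. Schechtman, "Stochastic subgradient descent on a generic definable function converges to a minimizer," arXiv preprint, 2021.

[21] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[22] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[23] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[24] D. Marker and C. Steinhorn, "Definable types in o-minimal theories," *J. Symbolic Logic*, vol. 59, 1994.

[25] L. van den Dries, "Limit sets in o-minimal structures," in *O-minimal Structures: Proc. RAAG Summer School Lisbon 2003*. Cuvillier, 2005.

[26] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

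[27] H. Federer, "The singular sets of area minimizing rectifiable currents with codimension one and of area minimizing flat chains modulo two with arbitrary codimension," *Bull. Amer. Math. Soc.*, vol. 76, 1970.

[28] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[29] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, vol. 4, 1994.

[30] M. Gürbüzbalaban and M. L. Overton, "On Nesterov's nonsmooth Chebyshev–Rosenbrock functions," *Nonlinear Anal.*, vol. 75, 2012.

[31] D. Drusvyatskiy and A. S. Lewis, "Semi-algebraic functions have small subdifferentials," *Math. Program.*, vol. 140, 2013.
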